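# The optimal linear rate for the split feasibility problem under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best linear convergence factor that a deterministic method can guarantee for the consistent split feasibility problem $x\in C$, $Ax\in Q$ in real Hilbert spaces, when $A$ is accessed through products with $A$ and $A^*$. Suppose that an error bound with constant $\ell$ holds on $C$, that $A$ stretches the vectors joining a solution to a point of $C$ by at most $U>\ell$, and that $\|A\|\le L$. The optimal worst-case factor per product with $A$ is then exactly
$$\frac{K-1}{K+1},\qquad K=\min\Big\{\frac{U^2}{\ell^2},\frac L\ell\Big\}.$$
When the first term is the minimum, the CQ algorithm with a long step and Mann relaxation attains this factor, which does not involve $\|A\|$. Otherwise a new reflected CQ algorithm attains it. Both use exact projections. The lower bound holds even when $C$ and $Q$ are completely known. If $U^2>2\ell^2$, no choice of step sizes gives the unrelaxed CQ algorithm a convergence guarantee independent of $\|A\|$.

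**MSC:** 47J25; 90C25; 90C60

**Keywords:** split feasibility problem; CQ algorithm; Mann relaxation; error bound; optimal convergence rate

## 1 Introduction

The split feasibility problem (SFP) of Censor and Elfving [1] is a standard model for constrained inverse problems. Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and let $A:H_1\to H_2$ be bounded and linear. One seeks $x$ such that
$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$
We assume that the solution set $\Gamma$ is nonempty and write $r(x)=(I-P_Q)Ax$.

Byrne's CQ algorithm [2] is
$$x_{n+1}=P_C\big(x_n-\tau_nA^*r(x_n)\big), \tag{1.2}$$
classically with $\tau_n\in(0,2/\|A\|^2)$. López *et al.* [3] found step sizes that do not require $\|A\|$. Zhou and Wang [4] regularized these step sizes. They studied half-space versions of (1.2) and of its Mann relaxation
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C\big(x_n-\tau_nA^*r(x_n)\big), \tag{1.3}$$
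and asked how the convergence rates of the two schemes compare.

Removing $\|A\|$ from the step size does not remove it from the rate. This leads to a broader question: how fast can SFP (1.1) be solved by any method, and when does $\|A\|$ matter? We study it under the following conditions, where $0<\ell<U\le L\le\infty$ and $U<\infty$:

- **(H1)** $\|r(x)\|\ge \ell\, d(x,\Gamma)$ for all $x\in C$;
- **(H2)** $\|A(x-z)\|\le U\|x-z\|$ for all $x\in C$ and $z\in\Gamma$;
- **(H3)** $\|A\|\le L$.

Condition (H1) is an error bound of the kind commonly used for linear convergence [5]. Condition (H2) always holds with $U=\|A\|$. In sparse recovery it often holds with a far smaller constant.

Under (H1) and (H3), the known factor for (1.2) is $1-c\ell^2/L^2$, and restarted acceleration gives about $\exp(-\ell/(2eL))$; see [5, 6]. For unconstrained linear equations, the optimal factor is the Chebyshev factor $(L-\ell)/(L+\ell)$ [7, 8]. Fält and Giselsson [9] obtained the corresponding factor for two subspaces. Rates for (1.2) in terms of restricted constants were proved in [10, 11], under additional smallness conditions. Related lower bounds concern smooth minimization in non-Euclidean norms [12] and matrix games [13]. For games on a simplex, exploiting the known constraint set beats classical acceleration [14].

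The purpose of this paper is to show that the optimal factor under (H1)–(H3) is exactly
$$q=\frac{K-1}{K+1},\qquad K=\min\Big\{\frac{U^2}{\ell^2},\frac L\ell\Big\}. \tag{1.4}$$
The proof has three parts.

1. With suitable constant parameters, (1.3) attains every factor larger than $(U^2-\ell^2)/(U^2+\ell^2)$, however large $\|A\|$ is.
2. A reflected CQ algorithm attains every factor larger than $(L-\ell)/(L+\ell)$. Thus, under (H1), arbitrary convex sets admit the same rate as linear equations.
3. No deterministic method guarantees a factor below $q$. In particular, when $L\ge U^2/\ell$, neither inertia nor unlimited memory improves the worst-case factor of (1.3).

We also compare (1.2) and (1.3), with exact projections and freely chosen step sizes. If $U^2>2\ell^2$, then (1.2) has no convergence guarantee in terms of $\ell$ and $U$ alone.

Section 2 collects the tools and defines the class of methods. Section 3 proves (1.4) and treats unknown constants. Section 4 contains the comparison and an example, and Section 5 concludes.

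## 2 Preliminaries

The following facts are standard; see [15].

**Proposition 2.1** *Let $D$ be a nonempty closed convex subset of a real Hilbert space, and let $z\in D$. For every $x$:*

(i) $\langle P_Dx-z,\,P_Dx-x\rangle\le0$;

(ii) $\|P_Dx-z\|\le\|x-z\|$;

(iii) $\|2P_Dx-x-z\|\le\|x-z\|$.

For $\mu>0$ and $z\in\Gamma$, put
$$G_\mu(x,z)=\|r(x)\|^2-\mu^2\|x-z\|^2. \tag{2.1}$$
Subtracting a quadratic is familiar from the analysis of strongly convex problems, for example in [16]. Here $G_\mu$ need not be convex or nonnegative. We shall propagate an inequality for every $z\in\Gamma$ and choose $z$ only at the last iterate.

**Proposition 2.2** *Assume (H1) and $0<\mu<\ell$. Let $x,x'\in C$ and $c\ge0$ satisfy $G_\mu(x',z)\le c^2G_\mu(x,z)$ for all $z\in\Gamma$. Then*
$$\ell\,d(x',\Gamma)\le\|r(x')\|\le\frac{c\,\|r(x)\|}{\sqrt{1-\mu^2/\ell^2}}.$$

*Proof* Take $z=P_\Gamma x'$. By (H1), $(1-\mu^2/\ell^2)\|r(x')\|^2\le G_\mu(x',z)\le c^2\|r(x)\|^2$. □

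**Definition 2.3** A *method* is a deterministic procedure that receives $C$, $Q$, a point $x_1\in C$ and the constants $\ell,U,L$. It learns about $A$ only by requesting products $Ap$ and $A^*y$ at adaptively chosen vectors. Before each product with $A$ it may request finitely many products with $A^*$. All other computation is free.

We denote by $\hat x_n$ its estimate of a solution just before the $(n+1)$th product with $A$. A method that stops is regarded as keeping its estimate and requesting $A0$ forever.

## 3 Main results

We begin with (1.3). Its step size will usually be much larger than $2/\|A\|^2$.

**Algorithm 3.1** Choose $0<\mu<U$ and $x_1\in C$. For $n\ge1$, compute
$$x_{n+1}=\beta x_n+(1-\beta)P_C\big(x_n-\mu^{-2}A^*r(x_n)\big),\qquad \beta=\frac{U^2-\mu^2}{U^2+\mu^2}. \tag{3.1}$$

**Theorem 3.2** *Assume (H1), (H2) and $0<\mu<\ell$. Then Algorithm 3.1 satisfies*
$$\ell\,d(x_{n+1},\Gamma)\le\|r(x_{n+1})\|\le\Big(\frac{U^2-\mu^2}{U^2+\mu^2}\Big)^n\frac{\|r(x_1)\|}{\sqrt{1-\mu^2/\ell^2}}, \tag{3.2}$$
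*and $\{x_n\}$ converges strongly to a point of $\Gamma$.*

*Proof* We first consider one step with arbitrary $\mu>0$ and $\beta\in[0,1]$. Let $x\in C$ and $z\in\Gamma$, and set
$$y=P_C\big(x-\mu^{-2}A^*r(x)\big),\qquad \gamma=1-\beta,\qquad x^+=\beta x+\gamma y.$$
Write $h=x-z$ and $p=y-z$. Since $\beta P_QAx+\gamma Az\in Q$, we have
$$\|r(x^+)\|\le\|\beta r(x)+\gamma Ap\|.$$
Also $x^+-z=\beta h+\gamma p$. Expanding both squares gives
$$G_\mu(x^+,z)\le\beta^2G_\mu(x,z)+2\beta\gamma\langle A^*r(x)-\mu^2h,p\rangle+\gamma^2\big(\|Ap\|^2-\mu^2\|p\|^2\big).$$
By Proposition 2.1(i), the inner product is at most $-\mu^2\|p\|^2$. Since $y\in C$, (H2) gives $\|Ap\|\le U\|p\|$. Hence
$$G_\mu(x^+,z)\le\beta^2G_\mu(x,z)+\big[\gamma^2(U^2-\mu^2)-2\beta\gamma\mu^2\big]\|p\|^2. \tag{3.3}$$

For the value of $\beta$ in (3.1), the bracket vanishes. Therefore $G_\mu(x_{n+1},z)\le\beta^{2n}G_\mu(x_1,z)$ for all $z\in\Gamma$, and Proposition 2.2 yields (3.2).

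Finally, $\|x_{n+1}-x_n\|\le\mu^{-2}\|A\|\|r(x_n)\|$ is summable. So $\{x_n\}$ converges, and its limit lies in $\Gamma$. □

We next use the global bound $L$. The following scheme combines the weights of the Chebyshev iteration [7], a primal-dual update in the spirit of [17], and a reflection as in the Peaceman–Rachford method. The latter has a factor of Chebyshev form for smooth strongly convex objectives when their resolvent is available [18]. Our scheme needs neither strong convexity nor a linear solve.

**Algorithm 3.3** Choose $0<\mu<L<\infty$ and $x_1\in C$. Set $s_1=1$, $t_1=0$, $u_1=x_1$ and $g_1=r(x_1)$. For $n\ge1$, compute the numbers
$$m_n=\mu^2s_n+L^2t_n,\quad w_n=\frac{2m_n}{L^2-\mu^2},\quad s_{n+1}=s_n+w_n,\quad t_{n+1}=w_n-t_n,$$
and the vectors
$$\begin{aligned}
y_n&=P_C\xi_n,&\quad \xi_n&=\frac{\mu^2s_nx_n+L^2t_nu_n-A^*g_n}{m_n},\\
x_{n+1}&=\frac{s_nx_n+w_ny_n}{s_{n+1}},& u_{n+1}&=\frac{w_ny_n-t_nu_n}{t_{n+1}},\\
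v_n&=P_Qa_n,& a_n&=Au_{n+1}+\frac{g_n}{t_{n+1}},\\
g_{n+1}&=g_n+2t_{n+1}(Au_{n+1}-v_n).
\end{aligned}$$

Each iteration uses $A$, $A^*$, $P_C$ and $P_Q$ once. Put $e^\theta=(L+\mu)/(L-\mu)$. The scalar recursion gives $\mu s_{n+1}\pm Lt_{n+1}=e^{\pm\theta}(\mu s_n\pm Lt_n)$, so
$$s_{n+1}=\cosh n\theta,\qquad t_{n+1}=\frac\mu L\sinh n\theta. \tag{3.4}$$
Thus all denominators are positive, and $x_n\in C$ for every $n$.

**Theorem 3.4** *Assume (H1), (H3) with $\ell<L<\infty$, and $0<\mu<\ell$. Then Algorithm 3.3 satisfies*
$$\ell\,d(x_{n+1},\Gamma)\le\|r(x_{n+1})\|\le2\Big(\frac{L-\mu}{L+\mu}\Big)^n\frac{\|r(x_1)\|}{\sqrt{1-\mu^2/\ell^2}}. \tag{3.5}$$
*If $\|A\|<L$, then $\{x_n\}$ also converges strongly to a point of $\Gamma$.*

*Proof* Fix $z\in\Gamma$ and put
$$\Sigma_n=s_n(x_n-z),\qquad \Delta_n=t_n(u_n-z),\qquad p_n=w_n(y_n-z).$$
Then $\Sigma_{n+1}=\Sigma_n+p_n$ and $\Delta_{n+1}=p_n-\Delta_n$. Define
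$$\begin{aligned}
E_n&=\|g_n-A\Delta_n\|^2-\|A\Delta_n\|^2+L^2\|\Delta_n\|^2-\mu^2\|\Sigma_n\|^2,\\
E_n'&=\|g_n+A\Delta_{n+1}\|^2-\|A\Delta_{n+1}\|^2+L^2\|\Delta_{n+1}\|^2-\mu^2\|\Sigma_{n+1}\|^2.
\end{aligned}$$
Note that $E_1=G_\mu(x_1,z)$.

We first show that $E_{n+1}\le E_n'\le E_n$. Expanding and using Proposition 2.1(i), we obtain
$$\begin{aligned}
E_n'-E_n&=2\langle p_n,A^*g_n-L^2\Delta_n-\mu^2\Sigma_n\rangle+(L^2-\mu^2)\|p_n\|^2\\
&=2w_nm_n\langle y_n-z,\,y_n-\xi_n\rangle\le0.
\end{aligned}$$
Moreover,
$$g_n+A\Delta_{n+1}=t_{n+1}(a_n-Az),\qquad g_{n+1}-A\Delta_{n+1}=-t_{n+1}(2v_n-a_n-Az). \tag{3.6}$$
Since $Az\in Q$, Proposition 2.1(iii) gives $E_{n+1}\le E_n'$.

We next relate $E_n'$ to the residual. The updates imply
$$s_{n+1}-t_{n+1}=s_n+t_n,\qquad s_{n+1}x_{n+1}-t_{n+1}u_{n+1}=s_nx_n+t_nu_n. \tag{3.7}$$
By induction,
$$g_n=A(s_nx_n+t_nu_n)-(s_n+t_n)b_n\quad\text{with } b_n\in Q.$$
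Indeed, $b_1=P_QAx_1$, and $b_{n+1}$ is the convex combination
$$b_{n+1}=\frac{(s_n+t_n)b_n+2t_{n+1}v_n}{s_{n+1}+t_{n+1}}.$$
Using (3.7) again, we find
$$t_{n+1}(a_n-v_n)=s_{n+1}\Big(Ax_{n+1}-\frac{(s_n+t_n)b_n+t_{n+1}v_n}{s_{n+1}}\Big).$$
The last fraction belongs to $Q$. Since $\|a_n-v_n\|\le\|a_n-Az\|$, it follows from (3.6) that
$$s_{n+1}\|r(x_{n+1})\|\le\|g_n+A\Delta_{n+1}\|.$$
Consequently,
$$s_{n+1}^2G_\mu(x_{n+1},z)+(L^2-\|A\|^2)\|\Delta_{n+1}\|^2\le E_n'\le G_\mu(x_1,z). \tag{3.8}$$
Now (3.5) follows from Proposition 2.2 and $s_{n+1}\ge e^{n\theta}/2$.

Suppose finally that $\|A\|<L$, and take $z=P_\Gamma x_{n+1}$ in (3.8). Both terms on the left are then nonnegative, and the right side is at most $\|r(x_1)\|^2$. So $s_{n+1}\|x_{n+1}-z\|$ and $t_{n+1}\|u_{n+1}-z\|$ are bounded uniformly in $n$. As $t_n\le s_n$, the vectors $t_n(u_n-x_n)$ are bounded. By (3.7),
$$(s_n+t_n)(x_{n+1}-x_n)=t_{n+1}(u_{n+1}-x_{n+1})+t_n(u_n-x_n).$$
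Hence $\|x_{n+1}-x_n\|=O(e^{-n\theta})$, which proves strong convergence. □

We turn to the lower bound. It uses the classical geometric chain and an adversary that chooses the operator while answering the requests [8, 19]. The additional idea is to place the chain along an unknown branch of a tree. The set $C$ treats all branches alike, so it reveals nothing about the solution. It also imposes a sign condition that makes $U$ much smaller than $\|A\|$.

Fix $\lambda\in(0,1)$ and put $K_\lambda=(1+\lambda)/(1-\lambda)$. Let $H_1$ have an orthonormal basis $\{e_v\}$ indexed by the finite words $v$ over the alphabet $\mathbb N$, and write $x(v)=\langle x,e_v\rangle$. For an infinite word $\omega$, let $\omega_i$ be its prefix of length $i$. Define
$$z^\omega=\sum_{i\ge0}\lambda^ie_{\omega_i},\qquad C=\overline{\operatorname{conv}}\big(\{e_\emptyset\}\cup\{z^\omega:\omega\in\mathbb N^{\mathbb N}\}\big). \tag{3.9}$$

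Given $\omega$, we use two families of coordinate projections:

- $P_i$ keeps the words that begin with $\omega_i$, including $\omega_i$ itself;
- $O_i$, for $i\ge1$, keeps the words of length at least $i$ that begin with $\omega_{i-1}$ but not with $\omega_i$.

The $O_i$ are mutually orthogonal. Together they keep exactly the words that are not prefixes of $\omega$. For $i\ge1$, define $R_i:H_1\to\mathbb R\times H_1$ by
$$R_ix=\Big(\frac{\lambda x(\omega_{i-1})-x(\omega_i)}{1-\lambda},\;O_ix\Big).$$
Then $R_i$ depends only on $\omega_i$, and
$$R_i=R_iP_{i-1},\qquad R_iz^\omega=0. \tag{3.10}$$
Let $Rx=(R_ix)_{i\ge1}$, with the Hilbert direct sum norm.

**Lemma 3.5** *We have $\|R\|\le K_\lambda$. Moreover, for all $x\in C$,*
$$\|x-z^\omega\|\le\|R(x-z^\omega)\|\le\sqrt{K_\lambda}\,\|x-z^\omega\|.$$

*Proof* Split any $h\in H_1$ orthogonally as $h'+h''$, where $h'$ is its part on the prefixes of $\omega$. With $a_i=\lambda h(\omega_{i-1})-h(\omega_i)$, we have
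$$\|Rh\|^2=\frac{\|a\|^2}{(1-\lambda)^2}+\|h''\|^2. \tag{3.11}$$
Since $\|a\|\le(1+\lambda)\|h'\|$, the first claim follows.

Now let $h=x-z^\omega$ with $x\in C$. Every generator in (3.9) satisfies $x(\emptyset)=1$ and $\lambda x(\omega_{i-1})\ge x(\omega_i)$, hence so does every point of $C$. Thus $h(\omega_0)=0$ and $a_i\ge0$. Solving the recursion gives $h(\omega_i)=-\sum_{j=1}^i\lambda^{i-j}a_j$, and therefore
$$\|h'\|^2=\frac1{1-\lambda^2}\sum_{j,k\ge1}\lambda^{|j-k|}a_ja_k.$$
The double sum is at least $\|a\|^2$, because all its terms are nonnegative. It is at most $K_\lambda\|a\|^2$, because $2a_ja_k\le a_j^2+a_k^2$ and $\sum_k\lambda^{|j-k|}\le K_\lambda$. Hence
$$\|h'\|^2\le\frac{\|a\|^2}{(1-\lambda)^2}\le K_\lambda\|h'\|^2,$$
and (3.11) completes the proof. □

**Theorem 3.6** *Let $q$ be given by (1.4), and let $0<q_0<q$. For every method there is an SFP in separable infinite-dimensional Hilbert spaces, with a starting point $x_1\in C\setminus\Gamma$, such that (H1)–(H3) hold, $Q=\{0\}$, $\Gamma$ is a singleton, and*
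$$d(\hat x_n,\Gamma)\ge q_0^{\,n}\,d(x_1,\Gamma)\qquad\text{for all } n\ge1.$$

*Proof* Choose $\lambda\in(q_0,q)$, so that $K_\lambda<K$. Choose $\varepsilon>0$ so small that $\ell'=\ell+\varepsilon$ satisfies
$$\ell'\sqrt{K_\lambda}+\varepsilon\le U,\qquad \ell'K_\lambda+\varepsilon\le L. \tag{3.12}$$
Choose $\delta_k\in(0,\frac12]$ with $2\ell'K_\lambda\sum_{k\ge1}\delta_k\le\varepsilon$. Take $C$ from (3.9), $Q=\{0\}$ and $x_1=e_\emptyset$. Let $H_2=\bigoplus_{k\ge1}Z_k$, where each $Z_k$ is separable and infinite-dimensional.

*Step 1: answering the requests.* Set $F_0=0$ and $A_0=0$. Products with $A^*$ requested before the first product with $A$ are answered by $0$.

Suppose the method requests its $k$th product with $A$, at the vector $p_k$. At this time $\omega_{k-1}$ and $\hat x_{k-1}$ have been determined. Put
$$X_k=\operatorname{span}\{p_1,\dots,p_k,e_{\omega_0},\dots,e_{\omega_{k-1}}\}.$$
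The possible choices of the next letter of $\omega$ give mutually orthogonal projections $P_k$. As the letter tends to infinity, they tend to zero pointwise, and hence uniformly on the unit ball of $X_k$. We may therefore choose $\omega_k$ so that
$$\|P_kx\|\le\delta_k\|x\|\quad(x\in X_k),\qquad \|P_k\hat x_{k-1}\|\le\Big(1-\frac{q_0}\lambda\Big)\frac{\lambda^k}{\sqrt{1-\lambda^2}}. \tag{3.13}$$

Let $N_k=O_1+\dots+O_k$. For $x\in X_k$, the vector
$$P_kx+N_kx=x-\sum_{i<k}x(\omega_i)e_{\omega_i}$$
also belongs to $X_k$. Applying (3.13) to it gives $\|P_kx\|\le2\delta_k\|N_kx\|$. Thus $N_kx\mapsto P_kx$ is a well-defined linear map on $N_kX_k$, of norm at most $2\delta_k$. Extend it by zero on the orthogonal complement and compose it with $N_k$. This gives an operator $F_k$ with
$$\|F_k\|\le2\delta_k,\qquad F_k=F_kN_k,\qquad F_kp_j=P_kp_j\quad(j\le k). \tag{3.14}$$

Choose a linear isometry $V_k:\mathbb R\times H_1\to Z_k$ whose range is orthogonal to the finitely many vectors submitted to $A^*$ so far. Put
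$$A_k=\ell'\sum_{i=1}^kV_iR_i(I-F_{i-1}).$$
Answer the request by $A_kp_k$. Until the next product with $A$, answer products with $A^*$ using $A_k^*$.

*Step 2: the resulting problem.* The process determines an infinite word $\omega$. Write $z=z^\omega$ and define
$$A=\ell'\sum_{i\ge1}V_iR_i-\ell'\sum_{i\ge1}V_iR_iF_{i-1}.$$
The $V_i$ have orthogonal ranges, so the first term converges pointwise and sends $h$ to a vector of norm $\ell'\|Rh\|$. The second term converges in operator norm and has norm at most $\varepsilon$.

Since $N_kz=0$, (3.10) and (3.14) give $Az=0$. Lemma 3.5 and (3.12) give $\|A\|\le L$ and
$$\ell\|x-z\|\le\|A(x-z)\|\le U\|x-z\|\qquad(x\in C).$$
Thus $\Gamma=\{z\}$ and (H1)–(H3) hold.

*Step 3: consistency of the answers.* For $i>k$, (3.10) and (3.14) give
$$R_i(I-F_{i-1})p_k=R_i(I-P_{i-1})p_k=0.$$
So $Ap_k=A_kp_k$. If $y$ was submitted to $A^*$ after exactly $k$ products with $A$, then $V_i^*y=0$ for all $i>k$. So $A^*y=A_k^*y$. Every answer was therefore correct for $A$. Since the method is deterministic, it produces the same estimates when run on $A$.

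*Step 4: the error.* We have $\|P_kz\|=\lambda^k/\sqrt{1-\lambda^2}$ and $\|x_1-z\|=\lambda/\sqrt{1-\lambda^2}$. By (3.13) with $k=n+1$,
$$\|\hat x_n-z\|\ge\|P_{n+1}z\|-\|P_{n+1}\hat x_n\|\ge q_0\lambda^{n-1}\|x_1-z\|\ge q_0^{\,n}\|x_1-z\|.\qquad\square$$

We can now state the main theorem. Let
$$\mathcal E_n=\inf_{\text{methods}}\ \sup\ \frac{d(\hat x_n,\Gamma)}{d(x_1,\Gamma)},$$
where the supremum is over all problems satisfying (H1)–(H3) and all $x_1\in C\setminus\Gamma$.

**Theorem 3.7** *Let $K$ and $q$ be given by (1.4).*

(i) *For every $n\ge1$,*
$$q^n\le\mathcal E_n\le\frac{4U}{\ell}\Big(1+\frac{4n}{K-1}\Big)^{1/2}q^n.$$
*In particular, $\lim_n\mathcal E_n^{1/n}=q$.*

(ii) *There is a single method, which does not use $\ell$, $U$ or $L$, such that $\limsup_n d(\hat x_n,\Gamma)^{1/n}\le q$ whenever (H1)–(H3) hold.*

*Proof* (i) The lower bound follows from Theorem 3.6 by letting $q_0\uparrow q$.

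For the upper bound, put $s=4n/(K-1+4n)$ and $\mu=\ell\sqrt s$. Use Algorithm 3.1 if $K=U^2/\ell^2$, and Algorithm 3.3 otherwise. Either one computes $x_{n+1}$ with $n$ products with $A$ and $n$ with $A^*$. The geometric factor in (3.2) or (3.5) is at most
$$\frac{K-s}{K+s}\le q\Big(1+\frac{1-s}{K-1}\Big)^2\le q\,e^{1/(2n)}.$$
The claim follows from $\|r(x_1)\|\le U\,d(x_1,\Gamma)$ and $2\sqrt e<4$.

(ii) Define a *trial* to consist of one of the two algorithms with rational parameters, a length $m\ge1$, and a rational target $c\in(0,1)$. Running the trial from $x\in C$ means performing $m$ iterations to obtain $x'\in C$. The run *passes* if $\|r(x')\|\le c^m\|r(x)\|$. When $Ax$ is known, the run and its test cost $m$ products with $A$.

Enumerate all trials. Start at $x_1$ and compute $Ax_1$. After $N$ products with $A$, consider the longest initial segment of the list whose lengths sum to at most $\sqrt N$. Among its trials that have never failed, run one with the smallest target from the current point. If it passes, move to $x'$. Otherwise keep the current point. If no trial is available, request $A0$. Repeat this procedure, always using the current point as the estimate.

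Fix a rational $c\in(q,1)$. Take a rational $\mu<\ell$ close to $\ell$, a sufficiently close rational upper bound for $U$ or $L$, and a large $m$. By (3.2) or (3.5), the resulting trial with target $c$ passes from every point of $C$. Hence, from some time $N_0$ on, all products belong to runs with target at most $c$.

Among the first $N$ products, failed runs use at most $\sqrt N$, because each trial fails at most once. An unfinished run also uses at most $\sqrt N$. The residual of the current point never increases, so
$$\|r(\hat x_N)\|\le c^{\,N-N_0-2\sqrt N}\|r(x_1)\|.$$
Apply (H1), take $N$th roots and let $c\downarrow q$. □

The method in (ii) is mainly of theoretical interest. If a constant factor in the iteration count is acceptable, there is a much simpler adaptive substitute for Algorithm 3.1. It uses Polyak's projection onto the intersection of $C$ with a cut [20], followed by a step of Frank–Wolfe type. Closely related steps appear in [21, 22].

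**Algorithm 3.8** Choose $x_1\in C$. Given $x_n$, put $v_n=P_QAx_n$ and $r_n=Ax_n-v_n$. If $r_n=0$, stop. Otherwise set
$$Y_n=\{x:\langle r_n,Ax-v_n\rangle\le0\},\qquad y_n=P_{C\cap Y_n}x_n,$$
$$x_{n+1}=\beta_nx_n+(1-\beta_n)y_n,\qquad \beta_n=\frac{\|Ay_n-v_n\|^2}{\|r_n\|^2+\|Ay_n-v_n\|^2}.$$

For $C=H_1$, the point $y_n$ is given by the step size $\|r_n\|^2/\|A^*r_n\|^2$ of [3].

**Theorem 3.9** *Under (H1) and (H2), Algorithm 3.8 satisfies*
$$\|r_{n+1}\|^2\le\frac{4U^2}{4U^2+\ell^2}\|r_n\|^2.$$
*It either stops at a solution or converges strongly to one.*

*Proof* Proposition 2.1(i) gives $\Gamma\subset Y_n$. By Proposition 2.1(ii), neither $y_n$ nor $x_{n+1}$ is farther than $x_n$ from any solution.

Since $v_n\in Q$ and $y_n\in Y_n$,
$$\|r_{n+1}\|^2\le\beta_n^2\|r_n\|^2+(1-\beta_n)^2\|Ay_n-v_n\|^2=\beta_n\|r_n\|^2.$$
For $z=P_\Gamma x_n$,
$$\|Ay_n-v_n\|\le\|A(y_n-z)\|+\|A(x_n-z)\|\le2U\|x_n-z\|\le\frac{2U}\ell\|r_n\|.$$
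This gives the stated bound on $\beta_n$. Finally, $\|x_m-x_n\|\le2d(x_n,\Gamma)$ for $m\ge n$, and the right side tends to zero. □

## 4 Comparison and an example

### 4.1 The CQ algorithm without relaxation

We now show that Mann relaxation cannot be dropped from Theorem 3.2, even if the step sizes are chosen with full knowledge of the problem.

**Theorem 4.1**

(i) *Assume (H1), (H2), $\Gamma=\{z\}$ and $x_1\in C$. Then (1.2) with $\tau_n=\ell^{-2}$ satisfies*
$$\|x_{n+1}-z\|\le(U^2/\ell^2-1)\|x_n-z\|.$$
*In particular, it converges linearly if $U^2<2\ell^2$.*

(ii) *Let $U^2>2\ell^2$, $n\ge1$ and $0<\varepsilon<1$. There are a finite-dimensional SFP satisfying (H1) and (H2), with $\Gamma=\{0\}$, and a nonzero $x_1\in C$, such that for every choice of step sizes $\tau_k\ge0$ the iterates of (1.2) satisfy*
$$\|x_k\|\ge(1-\varepsilon)\|x_1\|\qquad(1\le k\le n+1).$$

*Proof* (i) Use (3.3) with $\mu=\ell$. Its left side is nonnegative by (H1), and $G_\ell(x,z)\le(U^2-\ell^2)\|h\|^2$. We may assume that $p\ne0$, and then also $h\ne0$. Choose $\beta\in(0,1)$ with $\beta\|h\|=\gamma\|p\|$. Then
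$$0\le2\beta\gamma\|p\|\big[(U^2-\ell^2)\|h\|-\ell^2\|p\|\big],$$
which is the claim.

(ii) By scaling, assume $\ell=1$. Put $\alpha=U^2-1>1$ and take an integer $N\ge\max\{4,2\alpha\}$ with $3n/N\le1-1/\alpha$. Let $\lambda_i=N^{2i}$ for $1\le i\le N$. Write points of $\mathbb R^{N+1}$ as
$$x=\Big(t,\ \sqrt{\tfrac{\alpha}{N\lambda_1}}\,w_1,\ \dots,\ \sqrt{\tfrac{\alpha}{N\lambda_N}}\,w_N\Big),$$
and define
$$C=\{x:|w_i|\le t\text{ for all }i\},\qquad Q=\{0\},\qquad A=\operatorname{diag}(1,\sqrt{\lambda_1},\dots,\sqrt{\lambda_N}).$$
On $C$ we have
$$\|x\|^2\le\|Ax\|^2=t^2+\frac\alpha N\sum_iw_i^2\le U^2\|x\|^2.$$
So $\Gamma=\{0\}$, and (H1) and (H2) hold.

Consider a point of $C$ with $t>0$. Put $\theta_i=|w_i|/t$ and $\bar\theta=N^{-1}\sum_i\theta_i$, and suppose that $\bar\theta\ge1/\alpha$. Take one step of size $\tau\ge0$, and mark the new quantities by primes.

With $m_i=|1-\tau\lambda_i||w_i|$, the projection gives $|w_i'|=\min\{m_i,t'\}$, where $t'\ge0$ minimizes
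$$\big(t'-(1-\tau)t\big)^2+\frac\alpha N\sum_i\lambda_i^{-1}(m_i-t')_+^2.$$
Hence
$$t'\ge(1-\tau)t+\frac\alpha N\sum_i\lambda_i^{-1}(m_i-t')_+, \tag{4.1}$$
with equality if $t'>0$.

We have $m_i\ge\tau\lambda_i|w_i|-t$, $\alpha\bar\theta\ge1$ and $\alpha/\lambda_i\le1/(2N)$. So (4.1) gives $t'\ge t-(t+t')/(2N)$, and therefore
$$t'\ge(1-1/N)\,t>0. \tag{4.2}$$
Equality in (4.1), together with $m_i\le(1+\tau\lambda_i)t$, now gives $t'\le(1+\alpha\tau+1/(2N))t$.

Put $\zeta_i=\tau\lambda_i$. Since $\alpha\tau\le\zeta_i/(2N)$,
$$\theta_i'\ge\min\Big\{1,\ \theta_i\,\frac{|1-\zeta_i|}{1+(1+\zeta_i)/(2N)}\Big\}.$$
The fraction is at least $1-2/N$ if $\zeta_i\le1/N$, and at least $1$ if $\zeta_i\ge N$. Consecutive $\lambda_i$ have ratio $N^2$, so at most one index satisfies neither condition. It follows that
$$\bar\theta'\ge\bar\theta-3/N. \tag{4.3}$$

Start from $t=w_1=\dots=w_N=1$. By (4.3), the condition $\bar\theta\ge1/\alpha$ persists for $n$ steps. By (4.2), $\|x_k\|\ge(1-1/N)^n$ for $k\le n+1$, whereas $\|x_1\|^2\le1+\alpha/N^2$. Taking $N$ large completes the proof. □

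### 4.2 Compressed sensing

Fix a closed convex set $C\subset\mathbb R^N$ with more than one point, and a signal $z\in C$. Let $A$ be an $M\times N$ matrix with independent standard normal entries, and let $Q=\{Az\}$. The choice $C=\{x:\|x\|_1\le\|z\|_1\}$ gives a noiseless version of the test problem in [4].

Let $w$ be the Gaussian width of the set of unit vectors in the cone generated by $C-z$. Let $b_M\approx\sqrt M$ be the mean length of a standard Gaussian vector in $\mathbb R^M$. Gordon's inequalities [23] state that, for $t>0$ and with probability at least $1-2e^{-t^2/2}$,
$$(b_M-w-t)\|h\|\le\|Ah\|\le(b_M+w+t)\|h\|$$
throughout this cone.

Suppose that $a=(w+t)/b_M<1$. On this event, Algorithm 3.1 attains every factor larger than $2a/(1+a^2)$. For (1.2), the bounds in [11] give a factor depending only on $a$ when $M$ exceeds about $4w^2$. Between $w^2$ and $4w^2$ they give $1-O(M/N)$.

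We do not claim optimality for Gaussian matrices. Approximate message passing uses their distribution and has a better rate in the high-dimensional limit [24].

## 5 Concluding remarks

Under (H1)–(H3), the optimal worst-case factor for SFP (1.1) is $(K-1)/(K+1)$, where $K=\min\{U^2/\ell^2,L/\ell\}$. A bound on $\|A\|$ improves this factor precisely when $L<U^2/\ell$. In the remaining range the Mann-relaxed CQ algorithm is already optimal.

The upper bounds assume consistency and exact projections, and we do not claim them for the half-space approximations in [4]. The lower bound concerns deterministic methods and places no restriction on the dimension. For linear equations, a lower bound of the optimal order is also known for randomized methods [25]. We leave open whether randomization can improve (1.4).
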